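# Tight Query Bounds for Sublinear Time Approximation Schemes for Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a list of $n$ items with sizes in $(0,1]$ and unknown total size $s$. For $\epsilon,\alpha\in(0,1/4]$, we give a randomized algorithm that, with probability at least $1-\alpha$, outputs a number between $Opt(L)$ and $(1+\epsilon)Opt(L)+1$ after $O(Q)$ queries, where
$$Q=\min\Big\{n,\ \frac{n\log(1/\alpha)}{\epsilon^2 s}\Big\}.$$
It uses uniform sampling, and scans the list only if it has already drawn $n$ samples. For $\epsilon\le 1/100$ and $500\le s\le n/2$, we show that $\Omega(Q)$ queries are necessary, even if $s$ is known and the queries are adaptive. With unit-cost arithmetic and constant $\alpha$, the running time is $O(Q)+(\log\frac1\epsilon)^{O(1/\epsilon)}$. It is $O(Q)+\epsilon^{-O(1)}$ when $s\ge \frac C\epsilon\log\frac1\epsilon$ for an absolute constant $C$. This improves both terms of the $O\big(\frac{n\log n\log\log n}{s}+(\frac1\epsilon)^{O(1/\epsilon)}\big)$ bound of Beigel and Fu.

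## 1. Introduction

An instance of bin packing is a list $L=a_1,\dots,a_n$ of sizes in $(0,1]$, and $Opt(L)$ is the least number of unit bins that hold all the items. Fernandez de la Vega and Lueker [7] gave a linear time asymptotic approximation scheme. Karmarkar and Karp [11] achieved additive error $O(\log^2 Opt)$ in polynomial time, and Hoberg and Rothvoss [9] reduced it to $O(\log Opt)$. Batu, Berenbrink and Sohler [1] estimated $Opt(L)$ in sublinear time by sampling items in proportion to their sizes.

With uniform sampling, the complexity depends on $s=\sum_i a_i$. Beigel and Fu [3] compute, with probability $3/4$, a number $app$ with
$$Opt(L)\le app\le(1+\epsilon)Opt(L)+1 \tag{1}$$
in time $O\big(\frac ns\log n\log\log n+(\frac1\epsilon)^{O(1/\epsilon)}\big)$. The first term hides a polynomial in $1/\epsilon$. They also prove an $\Omega(n/s)$ lower bound. To our knowledge these are the best published bounds in this model.

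Several later papers are related. Cormode and Veselý [4] calculate that the streaming version of the scheme in [3] uses $\Omega(\epsilon^{-10})$ space, and observe that $\Omega(\epsilon^{-2})$ samples are needed. The easier problem of estimating $s$ is treated in [8] and, earlier, in [5]. Darmasubramanian, Jha, Khan and Sreenivas [6] pack items online into $(1+o(1))Opt$ bins after seeing a random $\Omega(s^{-1/20})$ fraction of the input.

We determine the query complexity of (1) up to an absolute constant factor, for $\epsilon\le1/100$, failure probability $\alpha\le1/4$ and $500\le s\le n/2$. The upper bound holds for every $s$. The factor $\log n\log\log n$ disappears, and the dependence on $1/\epsilon$ is quadratic. For fixed $\epsilon\le 1/100$ and $0<b<1$, lists of total size $n^b$ therefore have time complexity $\Theta(n^{1-b})$, which closes the gap in the hierarchy of [3].

We also reduce the second term. For constant $\alpha$, it is polynomial in $1/\epsilon$ unless $s=O(\frac1\epsilon\log\frac1\epsilon)$, and in that range it is $(\log\frac1\epsilon)^{O(1/\epsilon)}$. Some exception for small $s$ is to be expected. A recent preprint [13] shows that distinguishing $Opt\le B$ from $Opt\ge B+2$ is NP-hard, and (1) with $\epsilon<1/B$ distinguishes these cases. Our proofs do not use that result.

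Section 2 describes the model, the methods and the known results we use. Section 3 analyzes a uniform sample. Section 4 states the main result, Theorem 10, and proves the lower bound. Section 5 gives a deterministic algorithm for lists of small total size. Section 6 presents the full scheme.

## 2. Model of Computation and Overview of Methods

The algorithm is given $n$. A *query* returns $a_i$ for a chosen index $i$, and a *uniform sample* is a query at an independent, uniformly random index. A query, a comparison or an arithmetic operation takes unit time. Logarithms are to base 2, and all constants hidden by $O$ and $\Omega$ are absolute unless a parameter is declared fixed.

**Definition 1.** Let $L$ have distinct sizes $x_1<\dots<x_d$ and multiplicity vector $b$.

- $s(L)$ is the total size of $L$.
- A *pattern* is a vector $p\in\mathbb Z_{\ge0}^d$ with $\sum_i p_ix_i\le1$.
- $LP(L)=\min\{\sum_p y_p:\ \sum_p y_p\,p\ge b,\ y\ge0\}$ is the value of the configuration linear program.

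We use the standard inequalities $s(L)\le LP(L)\le Opt(L)\le 2s(L)+1$.

### 2.1. Overview of Our Method

**Lists of large total size.** The algorithm of [3] estimates the number of items in each of $\Theta(\log n)$ size intervals. We instead solve the linear program of a sample and rescale its value. For $m$ samples from a fixed distribution, Rhee and Talagrand [14] described the fluctuations of the optimum at scale $\sqrt m$. We follow the duality approach familiar from that area, but need an error of the order of the square root of the sample's *total size*, which can be far below $m$. We obtain it because a dual solution gives weight at most $2^{-j}$ to an item of size $2^{-j}$, so the errors of the different size ranges form a convergent series. A sample of total size $O(\epsilon^{-2})$ then suffices. We find its length by the stopping rule of Dagum, Karp, Luby and Ross [5].

**Lists of small total size.** If $s=O(\frac1\epsilon\log\frac1\epsilon)$, we can read the whole list, but the known bound on the integrality gap is too weak for (1). We use the geometric grouping of [11] and a dynamic program. The closest published algorithm we know is that of Jansen, Kratsch, Marx and Schlotter [10], which achieves additive error one in time $2^{O(Opt\log^2Opt)}+O(n)$. A dynamic program with one counter per rounded size is too slow for our bound. We create free space in the bins, process the bins in increasing order of reserved space, and show that few sizes need exact counters at any moment.

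### 2.2. Known Results

**Theorem 2 ([11]).** A number $\lambda\in[LP(L),LP(L)+1]$ can be computed deterministically in time polynomial in $|L|$ and $\log(1/a_{\min})$, where $a_{\min}$ is the smallest size in $L$.

**Theorem 3 ([9]).** There is a constant $c_0$ such that $Opt(L)\le LP(L)+c_0\log(2+LP(L))$ for every list $L$.

**Theorem 4 (Dvoretzky–Kiefer–Wolfowitz inequality [12]).** Let $F_z$ be the empirical distribution function of $z$ independent samples from a distribution function $F$. Then $\Pr[\sup|F_z-F|>u]\le2e^{-2zu^2}$ for $u>0$. Hence $E\sup|F_z-F|\le\sqrt{\pi/(2z)}$.

**Theorem 5 (Chernoff bounds).** Let $Z$ be a sum of independent random variables in $[0,1]$, and let $u>0$. If $EZ\le u/2$, then $\Pr[Z\ge u]\le e^{-u/6}$. If $EZ\ge2u$, then $\Pr[Z\le u]\le e^{-u/4}$.

**Lemma 6 ([7]).** Let $0<\delta<1$. If the items of $L$ larger than $\delta$ fit into $b$ bins, then $Opt(L)\le\max\{b,\lceil s(L)/(1-\delta)\rceil\}$.

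**Proof.** Take that many bins and add the other items one at a time. If one fitted nowhere, every bin would have load above $1-\delta$, and the total load would exceed $s(L)$. ∎

## 3. Random Sampling for Bin Packing

In this section $L$ has $n$ items and $\mu=s(L)/n$.

Let $\mathcal F$ be the set of nondecreasing functions $f:[0,1]\to[0,1]$ with $f(0)=0$ such that $\sum_i f(z_i)\le1$ for every finite sequence with $\sum_i z_i\le1$. Every $f\in\mathcal F$ satisfies $f(2^{-j})\le2^{-j}$ for integers $j\ge0$, and hence $f(x)\le2x$. Write $f(R)=\sum_{a\in R}f(a)$.

**Lemma 7.** For every list $R$, we have $LP(R)=\max_{f\in\mathcal F}f(R)\le 2s(R)$.

**Proof.** The values of any $f\in\mathcal F$ at the sizes $x_i$ of $R$ form a feasible dual solution, so $f(R)\le LP(R)$. Conversely, let $w\ge0$ be an optimal dual solution. Put $f(x)=\max\{w_i:x_i\le x\}$, with $\max\emptyset=0$. Given $\sum_l z_l\le1$, discard the terms with $f(z_l)=0$ and replace each other $z_l$ by a size attaining the maximum. The result is a pattern, so $\sum_lf(z_l)\le1$. Thus $f\in\mathcal F$, and $f(R)\ge LP(R)$ since $f(x_i)\ge w_i$. ∎

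**Lemma 8.** If $R$ consists of $m$ uniform samples from $L$, then
$$E\Big|LP(R)-\frac mn LP(L)\Big|\le9\sqrt{m\mu}.$$

**Proof.** For integers $j\ge0$, let $p_j$ be the fraction of items of $L$ larger than $2^{-j-1}$. Define
$$\Delta(x)=|\{a\in R:a\ge x\}|-\frac mn|\{a\in L:a\ge x\}|,\qquad \Delta_j=\sup_{x>2^{-j-1}}|\Delta(x)|,$$
where items are counted with multiplicity.

**Claim 8.1.** $|LP(R)-\frac mnLP(L)|\le\sum_{j\ge0}2^{-j}\Delta_j$.

*Proof.* Let $x_1<\dots<x_d$ be the sizes in $L$, and let $x_0=0$. For $f\in\mathcal F$, summation by parts gives
$$f(R)-\frac mnf(L)=\sum_{i=1}^d\big(f(x_i)-f(x_{i-1})\big)\Delta(x_i).$$
The coefficients are nonnegative. Those with $x_i\in(2^{-j-1},2^{-j}]$ add up to at most $f(2^{-j})\le2^{-j}$. So the absolute value is at most $\sum_j2^{-j}\Delta_j$ for all $f$ simultaneously, and Lemma 7 gives the claim. ∎

**Claim 8.2.** $E\Delta_j\le3\sqrt{mp_j}$.

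*Proof.* Assume $p_j>0$, since otherwise $\Delta_j=0$. Let $Z$ be the number of samples larger than $2^{-j-1}$. Let $G(x)$ be the probability that a sample is at least $x$, given that it is larger than $2^{-j-1}$. For $x>2^{-j-1}$,
$$\Delta(x)=\big(|\{a\in R:a\ge x\}|-ZG(x)\big)+(Z-mp_j)G(x).$$
Given $Z$, these $Z$ samples are independent with tail function $G$. By Theorem 4, the supremum of the absolute value of the first term has conditional expectation at most $\sqrt{\pi Z/2}$. Finally, $E\sqrt Z\le\sqrt{mp_j}$ and $E|Z-mp_j|\le\sqrt{mp_j}$. ∎

For an item of size $a$, the numbers $2^{-j}$ with $2^{-j-1}<a$ add up to at most $4a$. Hence $\sum_j2^{-j}p_j\le4\mu$. By the two claims and the Cauchy–Schwarz inequality, the expectation in the lemma is at most
$$3\sqrt m\sum_j2^{-j}\sqrt{p_j}\le3\sqrt m\Big(\sum_j2^{-j}\Big)^{1/2}\Big(\sum_j2^{-j}p_j\Big)^{1/2}\le3\sqrt{8m\mu}\le 9\sqrt{m\mu}.\qquad∎$$

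The next lemma lets us choose $m$ without knowing $\mu$.

**Lemma 9.** Let $m_0$ be the number of uniform samples drawn until their total size first reaches $u>0$. With probability at least $1-2e^{-u/6}$, we have $u/2<m_0\mu\le2u+1$.

**Proof.** Apply Theorem 5 to the total size of the first $\lfloor u/(2\mu)\rfloor$ samples and to that of the first $\lceil2u/\mu\rceil$ samples. ∎

## 4. Main Results

Put $Q=\min\{n,\ n\log(1/\alpha)/(\epsilon^2s)\}$. The following theorem is proved in Section 6.2.

**Theorem 10 (Main).** There is an absolute constant $C$ with the following property. Let $\epsilon,\alpha\in(0,1/4]$, and let $L$ be any list of $n$ items in $(0,1]$, with unknown total size $s$. With probability at least $1-\alpha$, all of the following hold for the algorithm Sample-And-Scale.

1. Its output satisfies $Opt(L)\le app\le(1+\epsilon)Opt(L)+1$.
2. It makes $O(Q)$ queries.
3. If $s\ge\frac C\epsilon\log\frac1\epsilon$, it runs in time $O(Q)+(\frac1\epsilon\log\frac1\alpha)^{O(1)}$. For smaller $s$, it takes additional time $(\log\frac1\epsilon)^{O(1/\epsilon)}$.

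The lower bound uses two lists with the same total size, so it does not come from the difficulty of estimating $s$.

**Theorem 11.** Let $0<\epsilon\le1/100$, $0<\alpha\le1/4$ and $500\le s\le n/2$. Consider a randomized algorithm that knows $n$ and $s$ and chooses its queries adaptively. Suppose that on every list of $n$ items with total size $s$, with probability at least $1-\alpha$, it makes at most $Q'$ queries and satisfies (1). Then $Q'=\Omega(Q)$.

**Proof.** Let $h$ be the largest even integer with $9h/4<s$. Then $h\ge220$, $h=\Theta(s)$ and $n-3h\ge n/3$. Let $D=\lfloor5\epsilon h/2\rfloor+2$, so that $D\le h/20$.

Both lists contain $n-3h$ equal *fillers* of total size $s-9h/4\le9/2$. Each filler is smaller than $1/8$. The numbers of other items are as follows.

| | size $1/2$ | size $3/4$ | size $1$ |
|---|---|---|---|
| $L_0$ | $h$ | $h$ | $h$ |
| $L_1$ | $h+2D$ | $h-4D$ | $h+2D$ |

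Each list has $n$ items and total size $s$. We have $Opt(L_0)\ge5h/2$. The fillers fit beside 36 items of size $3/4$, so $Opt(L_1)\le5h/2-D$. Therefore $(1+\epsilon)Opt(L_1)+1<5h/2$, and an output satisfying (1) identifies the list.

We may assume that $Q'\le n/60$ is an integer and that no index is queried twice. Present $L_0$ or $L_1$ in uniformly random order. The answers are then draws without replacement. Stop the algorithm if it attempts more than $Q'$ queries or has seen $h/2$ non-fillers. The latter event has probability at most
$$\binom{3h}{h/2}\Big(\frac{Q'}n\Big)^{h/2}\le\Big(\frac{6e}{60}\Big)^{h/2}\le3^{-h/2}.$$
The stopped algorithm thus identifies each list with error probability at most $\beta=\alpha+3^{-h/2}\le0.3$.

Let $P_0,P_1$ be the distributions of its random choices and the answers it receives. Consider a history of $t$ queries that is possible under $P_1$ and has not been stopped. Under $P_0$, each non-filler size comes next with probability at least $h/(2(n-t))$. Under $P_1$, these three probabilities change by $2D/(n-t)$, $-4D/(n-t)$ and $2D/(n-t)$, and the probability of a filler is unchanged. Relative entropy is at most $\chi^2$-divergence, so this query contributes at most $48D^2/(h(n-t))\le 96D^2/(hn)$. The chain rule and the data processing inequality give
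$$\frac{96Q'D^2}{hn}\ge KL(P_1\|P_0)\ge(1-2\beta)\ln\frac{1-\beta}\beta=\Omega\big(\min\{\log(1/\alpha),h\}\big).$$
Hence $Q'=\Omega\big(n\min\{h\log(1/\alpha)/D^2,\ h^2/D^2\}\big)$. Since $D\le\max\{5\epsilon h,4\}$ and $D\le h$, this is $\Omega(Q)$. ∎

## 5. A Deterministic Algorithm for Small Total Size

This section is needed only for the running time when $s$ is small. We have not tried to reduce its constants, which are large.

**Lemma 12.** Let $N\ge k\ge1$ be integers, and let $s(L)\le N$. There is a deterministic algorithm Test$(N,k)$ that is given the items of $L$ larger than $k/(4N)$ and runs in time $(2k)^{O(N/k)}$. It accepts if $Opt(L)\le N$ and rejects if $Opt(L)>N+k$.

We define a relaxed packing called a *plan*. We then show that a packing gives a plan, that a plan gives a packing with $k$ more bins, and that the existence of a plan can be decided quickly.

### 5.1. Groups, Blocks and Plans

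Let $M=N/k$ and $J=\lceil\log 2M\rceil$, so that $k/(4N)<2^{-J}\le k/(2N)$. For $1\le j\le J$, *class* $j$ consists of the items in $(2^{-j},2^{1-j}]$. It has at most $N2^j$ items. Each class has the following parameters, whose dependence on $j$ we suppress:
$$g=\Big\lceil\frac{k2^j}{16j^2}\Big\rceil,\quad H=j^5,\quad q=j^{18},\quad P=j^{24},\quad \kappa=\Big\lfloor\frac{g-1}{2H+2}\Big\rfloor,\quad \Gamma=\Big\lceil j^2\Big(\frac{2^{j+1}}{q^2}+P\Big)\Big\rceil.$$
Fix an absolute constant $j_0\ge2$ such that, for all $j\ge j_0$ and $k\ge1$,
$$\kappa\ge\frac g{8H},\qquad \Gamma\le\frac{3j^22^j}{q^2},\qquad q+2+2q\ln(8HP^2)\le qj. \tag{2}$$

Sort each class in nondecreasing order and cut it into *groups* of $g$ items, the last possibly smaller. Round every item down to the smallest size in its group. Class $j$ has at most $16j^2M+1$ groups.

Collect consecutive groups into *blocks* $B_1,B_2,\dots$ of $P$ groups, the last possibly smaller. We regard a block as a multiset of rounded sizes. Class $j$ has at most $16Mj^{-22}+2$ blocks. For $B=B_i$, put
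$$w_B=\max B-\min B,\qquad \ell_B=\min B_{\max\{1,i-H\}},\qquad u_B=\min B-\ell_B.$$
The *height* of a size $x$ of $B$ is $h(x)=\lfloor q^2(x-\min B)/w_B\rfloor$, or $0$ if $w_B=0$.

**Definition 13.**

- A *marking* is a set of blocks that contains all blocks of the classes $j<j_0$, and at most $N\Gamma/\kappa$ blocks of each class $j\ge j_0$.
- For a marked block, put $U_B=0$ and $V_B=\infty$. For any other block, put $U_B=\Gamma u_B$ and $V_B=\Gamma w_B$.
- A *level* is one of the values $0,\infty,U_B,V_B$. At level $\sigma$, block $B$ is *open* if $U_B\le\sigma<V_B$, and *closed* if $\sigma\ge V_B$.

Only open blocks will need a counter for each size.

**Lemma 14.** At any level, the open blocks of class $j$ contain $O(M/j^3+j^{24})$ groups.

**Proof.** For $j<j_0$ this holds for the whole class. Let $j\ge j_0$. By (2), the marked blocks contain at most $PN\Gamma/\kappa\le384M/j^3$ groups.

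Suppose $B$ is unmarked and open at level $\sigma$, and $B'$ is an unmarked block among the next $H$ blocks. Then $u_{B'}\ge w_B$, so $U_{B'}\ge V_B>\sigma$ and $B'$ is not open. Hence the unmarked open blocks contain at most $P\big((16Mj^{-22}+2)/H+1\big)\le16M/j^3+3j^{24}$ groups. ∎

Write $z_+=\max\{z,0\}$. For a multiset $Y$ of sizes of a block, let $\phi_t(Y)=\sum_{y\in Y}(t-h(y))_+$. Let $X$ be a submultiset of a block of class $j$, with heights $x_1\le\dots\le x_m$. A *grid* for $X$ is a set $G\subseteq\{0,\dots,q^2\}$ with $|G|\le qj$ such that, for every $1\le i\le m$, some $t\in G$ satisfies
$$t\le x_i\quad\text{and}\quad\sum_{l\le i}(x_l-t)_+\le i. \tag{3}$$

**Definition 15.** A *plan* consists of a marking and at most $N$ bins, each with a level and a multiset of *slots*. Every slot belongs to a block $B$. It is either *short*, with size $\ell_B$, or *regular*, with one of the sizes of $B$. A regular slot of $B$ may occur only in a bin of level $\sigma\ge U_B$. It is *exact* if $\sigma<V_B$, and *loose* otherwise. We require the following.

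- **(P1)** The slots of a bin of level $\sigma$ have total size at most $1-\sigma$.
- **(P2)** Every block has at most $2\kappa$ short slots.
- **(P3)** Every block $B$ can be partitioned into multisets $E_B,S_B,X_B$ such that:
  - $E_B$ is the multiset of sizes of its exact slots;
  - $|S_B|$ is the number of its short slots;
  - the multiset $Y_B$ of sizes of its loose slots satisfies $|Y_B|=|X_B|$, and $\phi_t(Y_B)=\phi_t(X_B)$ for all $t$ in some grid $G_B$ for $X_B$.

The level is space reserved in a bin to absorb the difference between its loose slots and the items that will fill them.

### 5.2. From a Packing to a Plan

**Lemma 16.** If $Opt(L)\le N$, then a plan exists.

**Proof.** Take a packing into $N$ bins, and turn each item of classes $1,\dots,J$ into a regular slot of its rounded size. To *shorten* a regular slot of $B$ is to replace it by a short slot of $B$. This frees at least $u_B$ space.

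For each class $j\ge j_0$, process its blocks in nonincreasing order of $u_B$. While the current block has fewer than $\kappa$ short slots, and has a regular slot in a bin with fewer than $\Gamma$ short slots of class $j$, shorten that slot. Mark the block if it reaches $\kappa$ short slots. At most $N\Gamma$ slots of the class are shortened, so at most $N\Gamma/\kappa$ of its blocks are marked. Also mark all blocks of the classes $j<j_0$.

Give each bin the level $\max U_B$, taken over the blocks of its remaining regular slots, or level $0$ if it has none. Suppose this level is $U_B>0$. Then $B$ is unmarked. So when the processing of $B$ ended, the bin had $\Gamma$ short slots from blocks $B'$ of the same class with $u_{B'}\ge u_B$. It therefore has at least $\Gamma u_B=U_B$ free space. This proves (P1).

Now keep the marking and the levels fixed. In each unmarked block, while the smallest size among the loose slots occurs fewer than $\kappa/P$ times among them, shorten all loose slots of that size. This shortens at most $\kappa$ more slots of the block. So (P2) holds, and (P1) is preserved.

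Let $E_B,S_B,X_B$ consist of the items whose slots are now exact, short and loose, respectively. Then $X_B=Y_B$, and it remains to find a grid. The empty grid works if $X_B$ is empty. Otherwise, let $x_1\le\dots\le x_m$ be the heights in $X_B$, and let $i_0\ge\kappa/P$ be the multiplicity of its smallest size.

Put $i_a=\lceil i_0(1+1/q)^a\rceil$ for $a\ge0$. Let $G$ consist of the multiples of $q$ in $[0,q^2]$ and all $x_{i_a}$ with $i_a\le m$. Since $m/i_0\le P^2g/\kappa\le8HP^2$, we have $|G|\le qj$ by (2).

For $i\le i_0$, the choice $t=x_{i_0}$ satisfies (3). For $i>i_0$, take the largest $a$ with $i_a\le i$, and the largest $t\in G$ with $t\le x_i$. Then $i-i_a\le i/q$, $t\ge x_{i_a}$ and $x_i-t<q$. The sum in (3) is therefore at most $(i-i_a)q\le i$. ∎

### 5.3. From a Plan to a Packing

**Lemma 17.** If a plan exists, then $Opt(L)\le N+k$.

**Proof.** We first fill the loose slots fractionally, by the classical majorization argument. We then round in the manner of Beck and Fiala [2].

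**Claim 17.1.** There is a fractional perfect matching between the items of $X_B$ and the loose slots of $B$ in which each slot of size $y$ receives average size at most $y+2w_B/q^2$.

*Proof.* Let $\mathbf x$ and $\mathbf y$ be the vectors of heights in $X_B$ and $Y_B$, in nondecreasing order. For an index $i$, take $t\in G_B$ as in (3). Then
$$\sum_{l\le i}y_l\ge it-\phi_t(Y_B)=it-\phi_t(X_B)=\sum_{l\le i}\min\{x_l,t\}\ge\sum_{l\le i}x_l-i. \tag{4}$$

Suppose that no convex combination of permutations of $\mathbf x$ is coordinatewise at most $\mathbf y+\mathbf 1$. By separation, there is a vector $c\ge0$ with $c\cdot\mathbf x'>c\cdot(\mathbf y+\mathbf 1)$ for every permutation $\mathbf x'$ of $\mathbf x$. Let $c^*$ be $c$ in nonincreasing order. Summation by parts with (4), followed by the rearrangement inequality, gives
$$c^*\cdot\mathbf x\le c^*\cdot(\mathbf y+\mathbf 1)\le c\cdot(\mathbf y+\mathbf 1),$$
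a contradiction.

So some fractional perfect matching gives each slot an average height at most one above its own. The floor in the definition of height costs at most one more unit, and each unit represents size $w_B/q^2$. ∎

**Claim 17.2.** For each class $j$, the items of its sets $X_B$ can be assigned bijectively to the loose slots of their blocks so that the load of a bin of level $\sigma$ increases by at most $\sigma/j^2$.

*Proof.* Express the matchings of Claim 17.1 by variables $z_{e,x}\in[0,1]$, one for each loose slot $e$ of a block $B$ and each distinct size $x$ in $X_B$. The sum at each slot is $1$, and the sum at each size of each block is an integer. Call a slot *fractional* if it has a variable in $(0,1)$. Call a bin *heavy* if it has more than $P$ fractional slots of class $j$.

Suppose block $B$ has $F_B>0$ fractional slots. Its variables in $(0,1)$ are the edges of a bipartite graph with at least $2F_B$ edges and at most $F_B+P$ vertices. Every vertex has degree at least two, so the graph has a cycle. The changes to these variables that preserve all vertex sums thus form a space of dimension at least
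$$\max\{1,F_B-P+1\}\ge F_B/P.$$

As long as $\sum_BF_B>0$, there are fewer than $\sum_BF_B/P$ heavy bins. Hence some nonzero change also preserves the load of every heavy bin. Move in that direction until another variable becomes integral, and repeat. Integral variables never change, so the process ends with an assignment.

A bin keeps its load while it is heavy. Afterwards, at most $P$ of its slots change their contents, each by at most the width $w_B$ of its block. A bin of level $\sigma$ has at most $2^j$ loose slots of class $j$, and their blocks satisfy $w_B\le\sigma/\Gamma$. Including the increase from Claim 17.1, its load grows by at most
$$\Big(\frac{2^{j+1}}{q^2}+P\Big)\frac\sigma\Gamma\le\frac\sigma{j^2}.\qquad∎$$

Resize every loose slot to the rounded size assigned to it. Loose slots occur only for $j\ge j_0\ge2$, and $\sum_{j\ge2}j^{-2}<1$. By (P1), every bin still has load at most $1$.

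Fix a class. Its rounded items are now paired with its slots, block by block, and the sizes agree except at short slots. Fix a threshold $t$. A pair whose item is larger than $t$ and whose slot is at most $t$ belongs to a block with $\ell_B\le t<\max B$. If $B_i$ is the first block with maximum above $t$, then only $B_i,\dots,B_{i+H}$ can qualify. By (P2), there are at most $2\kappa(H+1)\le g-1$ such pairs.

Undoing the rounding moves at most $g-1$ more items above $t$, since at most one group straddles $t$. Thus, for every $t$, the original items larger than $t$ outnumber the slots larger than $t$ by at most $2(g-1)$. If we set aside the $2(g-1)$ largest items of the class (all of them, if there are fewer), the others fit into the slots in decreasing order.

The items set aside have total size at most
$$\sum_j2(g-1)2^{1-j}\le\sum_j\frac k{4j^2}<\frac k2,$$
so they fit into $k$ new bins. Finally, $2^{-J}\le k/(N+k)$ and $s(L)\le N$. Lemma 6 with $\delta=2^{-J}$ gives $Opt(L)\le N+k$. ∎

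### 5.4. Finding a Plan

**Lemma 18.** The existence of a plan can be decided in time $(2k)^{O(M)}$.

**Proof.** There are $O(M+J)=O(M)$ blocks, so we can try all markings. For each marking, sweep through the levels in increasing order and build the bins one slot at a time.

A *state* contains the current level, the number of bins started (at most $N$), and the following data for each block $B$.

- The number of its short slots so far, which may not exceed $2\kappa$.
- If $B$ is open, the number of its exact slots of each size so far, which may not exceed the multiplicity of that size in $B$.
- If $B$ is closed, a set $G_B$ and the *targets* $|S_B|$, $|X_B|$ and $\phi_t(X_B)$ for $t\in G_B$. We also store the current values of $|Y_B|$ and $\phi_t(Y_B)$ for $t\in G_B$, which may not exceed their targets.

There are three moves at level $\sigma$.

1. If $\sigma\le1$, start a new bin with room $1-\sigma$.
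2. Add a slot that is allowed at level $\sigma$ and fits in the remaining room. Update the counters and the room.
3. Advance to the next level and set the room to zero. For each block that becomes closed, take $E_B$ from its counters, or take it empty if the block was never open. Choose a partition of $B\setminus E_B$ into $S_B$ and $X_B$, and a grid for $X_B$. Store the grid and the targets, and forget the exact counters.

Blocks that are closed at level $0$ make the choice in move 3 at the start. A closed block receives no more exact slots. Hence a plan with this marking exists if and only if we can reach level $\infty$ with all targets met.

Every move increases the level, the number of bins or a slot count, so the graph of states is acyclic. It suffices to store the largest attainable room for each state.

By Lemma 14, the open blocks of class $j$ need $O(M/j^3+j^{24})$ integers. The other data of the class take $O(qj)(16Mj^{-22}+2)=O(M/j^3+j^{19})$ integers. Each integer is at most $Pgq^2$, and so has $O(j\log2k)$ bits. The level and the bin count take $O(\log 2N)$ bits, and $N\le(2k)^M$. The length of a state is therefore
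$$O(\log 2N)+\sum_{j\le J}O\big((M/j^2+j^{25})\log2k\big)=O\big((M+J^{26})\log2k\big)=O(M\log2k).$$

So there are $(2k)^{O(M)}$ states. Whether move 3 joins two given states can be checked block by block, by trying the at most $(g+1)^P=(2k)^{O(M)}$ choices of $X_B$. The time bound follows. ∎

**Proof of Lemma 12.** The algorithm receives at most $4NM$ items, so it can form the blocks in time polynomial in $N\le(2k)^M$. It accepts exactly when a plan exists. Apply Lemmas 16, 17 and 18. ∎

## 6. The Randomized Algorithm

### 6.1. Evaluating a Sample

**Algorithm Estimate$(R,\eta)$**

Input: a list $R$ and $\eta\in(0,1/2]$.

Steps:

1. Compute $s(R)$ and the sublist $R'$ of items larger than $\eta$.
2. Compute $\lambda\in[LP(R'),LP(R')+1]$ by Theorem 2, taking $\lambda=0$ if $R'$ is empty.
3. Output $\max\{\lambda+c_0\lceil\log(2+\lambda)\rceil,\ s(R)/(1-\eta)+1\}$.

**End of Algorithm**

**Lemma 19.** Estimate$(R,\eta)$ takes time $O(|R|)+((1+s(R))/\eta)^{O(1)}$. There is an absolute constant $c_1$ such that, if $s(R)\ge\frac{c_1}\eta\log\frac1\eta$, then
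$$LP(R)\le Opt(R)\le\mathrm{Estimate}(R,\eta)\le(1+3\eta)LP(R).$$

**Proof.** The time bound holds because $|R'|\le s(R)/\eta$. The output is at least $Opt(R)$ by Theorem 3 and Lemma 6. Since $\lambda\le LP(R)+1\le2s(R)+1$, the output is at most $(1+2\eta)LP(R)+O(\log(2+s(R)))$. For a large enough $c_1$, the last term is at most $\eta s(R)\le\eta LP(R)$. ∎

### 6.2. The Full Approximation Scheme

**Algorithm Sample-And-Scale$(\epsilon,\alpha,n,L)$**

Input: $\epsilon,\alpha\in(0,1/4]$, the integer $n$, and query access to $L$.

Output: an approximation to $Opt(L)$.

Steps:

1. Let $\eta:=\epsilon/10$, $\theta:=\frac{c_1}\eta\log\frac1\eta$ and $T:=\max\{20000,5c_1\}/\eta^2$. Let $r$ be the least odd integer at least $12\ln(3/\alpha)$.
2. Draw uniform samples until their total size reaches $rT$ or their number reaches $n$.
3. If the number drawn is $m_0<n$, do the following.
   - Let $m:=\lceil m_0/r\rceil$, and draw $r$ fresh lists $R_1,\dots,R_r$ of $m$ uniform samples each.
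   - Let $z_i:=\frac nm\mathrm{Estimate}(R_i,\eta)$ if $s(R_i)\le9T$, and $z_i:=\infty$ otherwise.
   - Output $\frac{1+3\eta}{1-\eta}\,\mathrm{median}(z_1,\dots,z_r)$ and stop.
4. Scan $L$ and compute $s$. If $s\ge\theta$, output Estimate$(L,\eta)$ and stop.
5. Let $k:=\lfloor\epsilon s\rfloor+1$. Run Test$(N,k)$ for $N=\lceil s\rceil,\lceil s\rceil+1,\dots$ until it accepts. Output $N+k$.

**End of Algorithm**

**Proof of Theorem 10.** Let $\mu=s/n$, and let $m_0$ be the number of samples that step 2 would draw without the limit $n$. By Lemma 9, with probability at least $1-2\alpha/3$,
$$rT/2<m_0\mu\le2rT+1. \tag{5}$$
Fix a value of $m_0$ satisfying (5). Since $m_0\ge r$, the algorithm makes at most $3\min\{n,m_0\}=O(Q)$ queries. This proves statement 2.

**Claim 10.1.** If $m_0<n$, the time is $O(Q)+r\epsilon^{-O(1)}$, and the output satisfies (1) with probability at least $1-\alpha/3$.

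*Proof.* The time bound follows from Lemma 19 and the cutoff $9T$.

By (5), $T/2\le m\mu\le3T$. Call $R_i$ *good* if $|LP(R_i)-\frac mnLP(L)|\le\eta m\mu$. By Lemma 8 and Markov's inequality, $R_i$ fails to be good with probability at most $9/(\eta\sqrt{m\mu})<1/10$. By Theorem 5, more than half of the lists are good with probability at least $1-e^{-r/12}\ge1-\alpha/3$.

Let $R_i$ be good. Since $m\mu\le\frac mnLP(L)\le2m\mu$, Lemma 7 gives
$$\theta\le T/5\le(1-\eta)m\mu/2\le s(R_i)\le(2+\eta)m\mu\le9T.$$
So $z_i$ is finite, and Lemma 19 gives
$$(1-\eta)LP(L)\le z_i\le(1+3\eta)(1+\eta)LP(L).$$
When more than half of the lists are good, the median satisfies the same bounds.

Also $s>m_0\mu>\theta$, so $Opt(L)\le(1+3\eta)LP(L)$ by Lemma 19. Therefore
$$Opt(L)\le app\le\frac{(1+3\eta)^2(1+\eta)}{1-\eta}Opt(L)\le(1+10\eta)Opt(L),$$
where the last inequality uses $\eta\le1/40$. ∎

**Claim 10.2.** If $m_0\ge n$ and $s\ge\theta$, the output satisfies (1), and the time is $O(Q)+(r/\epsilon)^{O(1)}$.

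*Proof.* By (5), $s=n\mu\le3rT$, and hence $n=O(Q)$. Apply Lemma 19 to $L$. ∎

**Claim 10.3.** If $m_0\ge n$ and $s<\theta$, the output satisfies (1), and the time is $O(Q)+(r/\epsilon)^{O(1)}+(\log\frac1\epsilon)^{O(1/\epsilon)}$.

*Proof.* We have $k\le\lceil s\rceil$, so Lemma 12 applies to every call. The first accepted $N$ satisfies $N\le Opt(L)\le N+k$. As $k\le\epsilon\,Opt(L)+1$, this gives (1).

There are $O(s+1)$ calls, and each has $N/k\le(2s+1)/k\le3/\epsilon$. They need only the items larger than $\epsilon/12$, which are extracted once in time $O(n)=O(Q)$. Since $k=O(\log\frac1\epsilon)$ and $s<\theta$, the calls take total time $(\log\frac1\epsilon)^{O(1/\epsilon)}$. ∎

Choose $C$ so that $\theta\le\frac C\epsilon\log\frac1\epsilon$ for all $\epsilon\le1/4$. The three claims give statements 1 and 3, and the total failure probability is at most $\alpha$. ∎

Following [3], let $\sum(f(n))$ be the class of lists of $n$ items with total size $f(n)$.

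**Corollary 20.** Fix $\epsilon\in(0,1/100]$, and suppose $500\le f(n)\le n/2$ for all large $n$. The time needed to achieve (1) with probability $3/4$ on $\sum(f(n))$ is $\Theta(n/f(n))$. In particular, it is $\Theta(n^{1-b})$ on $\sum(n^b)$ for each $b\in(0,1)$.

**Proof.** Apply Theorems 10 and 11 with $\alpha=1/4$. ∎

## 7. Conclusions

In the range of Theorem 11, the query complexity of estimating the number of bins is $\Theta(\min\{n,\ n\log(1/\alpha)/(\epsilon^2s)\})$. Neither adaptive queries nor knowledge of $s$ saves more than a constant factor. In that range our running time is also optimal whenever the query term dominates. We have not determined the best additive term in the running time, either for large or for small total size.
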